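\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\MIN}{{\small\textsf{MIN}}}
\newcommand{\MAX}{{\small\textsf{MAX}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hnorm}[1]{\|#1\|_{\mathsf H}}
\DeclareMathOperator{\dist}{dist}

\title{\bf A linking characterization of the closed solvability sets\\ of the ergodic equation for zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a zero-sum stochastic game with $n$ states, a hypergraph condition of Akian, Gaubert and Hochart decides whether the ergodic equation is solvable for every state-dependent perturbation of the payments.
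We determine, up to closure, what the set of solvable perturbations can be without this condition.
With the ergodic constant normalized to zero, a nonempty closed subset of $\R^n$ is the solvability set of an $n$-state game if, and only if, none of its points strictly dominates another and it has the linking property of generalized polymatroids.
The closure of every solvability set is of this kind, and finite action spaces give exactly those sets of this kind that are finite unions of polyhedra.
We also determine what these closures can be inside a bounded region when the hypergraphs are prescribed.
Three-state examples show that the restrictions to closed sets and to bounded regions cannot be removed from these statements.
\end{abstract}

\noindent\textbf{Keywords.} Zero-sum games, ergodic control, nonlinear Perron--Frobenius theory, directed hypergraphs, linking property.

\section{Introduction}

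\paragraph{Motivation}
Let $T:\R^n\to\R^n$ be the Shapley operator of a zero-sum game with $n$ states.
If $g_i$ is added to every payment made in state $i$, the ergodic equation becomes
\begin{equation}\label{eq:ergodic}
g+T(u)=\lambda e+u, \qquad e=(1,\dots,1).
\end{equation}
A solution $(\lambda,u)$ certifies that the mean payoff equals $\lambda$ from every initial state.
Akian, Gaubert and Hochart~\cite{AGH15b} attached two directed hypergraphs to $T$, and gave a reachability condition under which \eqref{eq:ergodic} is solvable for all $g$.
This condition is also necessary~\cite{Hoc19,AGH20}.

When the condition fails, the equation is still solvable for some $g$.
To go beyond the all-or-nothing criterion, one must describe this set of perturbations.
We ask which laws it obeys in every game, and how much the hypergraphs add to these laws.

\paragraph{Main result}
Replacing $g$ by $g-\lambda e$, we may take $\lambda=0$.
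Let $E(T)$ be the set of vectors $g$ for which \eqref{eq:ergodic} is then solvable.
Its closure is the set of perturbations with mean payoff zero.
The set $E(T)$ obeys two laws.
First, none of its points is larger than another in every coordinate.
Second, if $f\le h$, and $E(T)$ contains a point above $f$ and a point below $h$, then it contains a point between $f$ and $h$.

Our main result, Theorem~\ref{thm:main}, shows that, up to closure, there is no other law.
From any nonempty closed set $R\subset\R^n$ with these two properties, we construct a game on the same $n$ states with $E(T)=R$.
Finitely many actions suffice exactly when $R$ is a finite union of polyhedra.

Theorem~\ref{thm:hyper} treats games with prescribed hypergraphs.
These impose one more constraint: the minimal infeasible systems of lower bounds, or of upper bounds, on $g$ must be supported by dominions of the corresponding player.
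Every closed set satisfying the three constraints can be realized inside any given bounded region, by a game with the prescribed hypergraphs.

Both restrictions are needed.
A realization with prescribed hypergraphs may be impossible on the whole space (Proposition~\ref{prop:cycle}), and a nonclosed set obeying the two laws need not be a solvability set.
We do not classify the nonclosed solvability sets.
We show, however, that with three states they can meet a line in an arbitrary nonempty $F_\sigma$ set, while the hypergraphs, the recession operator and the closure stay fixed (Proposition~\ref{prop:boundary}).

\paragraph{Related results}
Most earlier results are tests applied to a given operator.
The conditions of~\cite{GG04,AGH15a,AGH15b,Hoc19,AGH20} yield solvability for all $g$, and Lins~\cite{Lin21b} extended the hypergraph test to maps that are nonexpansive in a polyhedral norm.
For a single $g$, Lemmens, Lins and Nussbaum~\cite{LLN18}, and then Lins~\cite{Lin21a}, characterized the case where the set of solutions $u$ is nonempty and bounded modulo constants.
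Here we solve the inverse problem, in which the set of perturbations is given and the game is sought.

The closest result of this type is due to Akian, Gaubert and Vannucci~\cite{AGV}.
They characterized the fixed point sets of Shapley operators, that is, the fibers of $\mathrm{Id}-T$, whereas $E(T)$ is the range of this map.
For nonexpansive maps of a Hilbert space, the closed ranges of $\mathrm{Id}-T$ are the nonempty closed convex sets (see~\cite{Paz71} for convexity).
Theorem~\ref{thm:main} identifies what replaces convexity for Shapley operators.

The second law is known as the \emph{linking property} in the theory of generalized polymatroids~\cite{FT88}.
Our proof that it holds uses a truncation familiar from obstacle problems and Lewy--Stampacchia inequalities.
Lemma~\ref{lem:obs} is modeled on the orthogonality of circuits and cocircuits of a matroid, and the game we construct has the deterministic minimax form of Rubinov and Singer~\cite{RS01}.

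Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} contains the two realization theorems.
Section~\ref{sec:examples} relates them to earlier criteria and gives the examples.

\section{Preliminaries on zero-sum stochastic games}\label{sec:prelim}

\subsection{Shapley operators and the mean payoff}
The state space is $S=\{1,\dots,n\}$.
For $J\subset S$, we write $e_J$ for the indicator vector of $J$ and $x_J$ for the restriction of $x$ to $J$.
The symbols $\le$, $\vee$ (maximum) and $\wedge$ (minimum) act coordinatewise, and $[f,h]=\{x\mid f\le x\le h\}$.
We write $x\ll y$ if $x_k<y_k$ for every $k$.
Distances refer to the sup-norm $\|\cdot\|$, and $\Hnorm{x}=\max_k x_k-\min_k x_k$ is Hilbert's seminorm.

A \emph{Shapley operator} is a map $T:\R^n\to\R^n$ that is monotone and satisfies $T(x+\alpha e)=T(x)+\alpha e$ for all $\alpha\in\R$.
Such maps are nonexpansive, and their class is stable under $\vee$, $\wedge$ and the addition of a vector.
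They are exactly the dynamic programming operators
\begin{equation}\label{eq:game}
T_i(x)=\inf_{\mu\in A_i}\ \sup_{\nu\in B_i}\ \big(c_i^{\mu\nu}+P_i^{\mu\nu}x\big)
\end{equation}
that take finite values~\cite{Kol92,RS01}.
Here $A_i$ and $B_i$ are the action spaces of the players \MIN\ and \MAX, $c_i^{\mu\nu}$ is the payment received by \MAX, and the stochastic row vector $P_i^{\mu\nu}$ is the law of the next state.
We call the game \emph{finite} if all the action spaces are finite.
The \emph{mean payoff vector} is $\chi(T)=\lim_{k}T^k(0)/k$, when the limit exists.

We shall use the following comparison principle several times.

\begin{lemma}\label{lem:comp}
Let $T$ be a Shapley operator and $x,u\in\R^n$.
If the coordinate $i$ of $x-u$ is maximal, then $x_i-T_i(x)\ge u_i-T_i(u)$.
\end{lemma}
\begin{proof}
Apply $T_i$ to the inequality $x\le u+(x_i-u_i)e$.
\end{proof}

\subsection{Solvability sets}
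The \emph{solvability set} of $T$ and its \emph{zero mean payoff set} are
\[
E(T)=\{u-T(u)\mid u\in\R^n\},\qquad Z(T)=\{g\in\R^n\mid \chi(g+T)\text{ exists and equals }0\}.
\]
Equation \eqref{eq:ergodic} has a solution with constant $\lambda$ exactly when $g-\lambda e\in E(T)$.
So $E(T)$ records both the set $E(T)+\R e$ of solvable perturbations and their ergodic constants.
Likewise, $Z(T)+\R e$ is the set of perturbations for which the mean payoff exists and does not depend on the initial state.

Kohlberg and Neyman~\cite{KN81} proved that $\lim_k\|F^k(0)\|/k=\inf_x\|F(x)-x\|$ for every nonexpansive self-map $F$ of a normed space.
For $F=g+T$, the right-hand side is $\dist(g,E(T))$. Hence
\begin{equation}\label{eq:closure}
Z(T)=\overline{E(T)}.
\end{equation}

\subsection{Hypergraphs and dominions}
The hypergraphs $\Hcal^+$ and $\Hcal^-$ of~\cite{AGH15b} have node set $S$.
For $i\notin J$, there is a hyperarc from $J$ to $i$ in $\Hcal^\pm$ when $T_i(\alpha e_J)\to\pm\infty$ as $\alpha\to\pm\infty$.
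Two operators whose difference is bounded have the same hypergraphs.

In the terminology of~\cite{AGH20}, a nonempty set $J\subset S$ is a \emph{dominion of} \MAX\ if
\[
\inf_{\alpha\le0}T_i(\alpha e_{S\setminus J})>-\infty\quad\text{for all } i\in J,
\]
that is, if $\Hcal^-$ has no hyperarc from $S\setminus J$ to a state of $J$.
A nonempty set $I$ is a \emph{dominion of} \MIN\ if $\sup_{\alpha\ge0}T_i(\alpha e_{S\setminus I})<+\infty$ for all $i\in I$.
The hypergraph condition of~\cite{AGH15b} can be restated as follows.

\begin{theorem}[{\cite[Th.~2.1]{AGH20}}]\label{thm:AGH}
For a Shapley operator $T$, we have $E(T)+\R e=\R^n$ if, and only if, every dominion of \MAX\ meets every dominion of \MIN.
\end{theorem}

\section{Realization of solvability sets}\label{sec:main}

\subsection{Linking antichains}

\begin{definition}
A nonempty set $R\subset\R^n$ is a \emph{linking antichain} if it has the following properties.
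\begin{itemize}
\item[(A)] There are no $r,s\in R$ with $r\ll s$.
\item[(L)] If $f,h\in\R^n$ satisfy $f\le h$, and there are $r,s\in R$ with $r\ge f$ and $s\le h$, then $R\cap[f,h]\ne\emptyset$.
\end{itemize}
\end{definition}

Note that (A) only excludes strict domination in all the coordinates at once.
We can now state the main theorem.

\begin{theorem}\label{thm:main}
For $R\subset\R^n$, the following assertions are equivalent:
\begin{enumerate}
\item $R=Z(T)$ for some Shapley operator $T$ over $\R^n$;
\item $R$ is a closed linking antichain;
\item $R=E(T)=Z(T)$ for some Shapley operator $T$ over $\R^n$.
\end{enumerate}
Moreover, $R$ is the solvability set of a finite game with $n$ states if, and only if, it is a linking antichain and a finite union of closed polyhedra.
\end{theorem}

The proof is completed in Subsection~\ref{sub:game}. We start with the necessity of (A) and (L).

\begin{proposition}\label{prop:nec}
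For every Shapley operator $T$, the sets $E(T)$ and $Z(T)$ are linking antichains.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:comp} gives (A) for $E(T)$.
To prove (L), suppose that $f\le h$, $u-T(u)\ge f$ and $v-T(v)\le h$.
The Shapley operator
\[
F(x)=\big(f+T(x)\big)\vee\Big(x\wedge\big(h+T(x)\big)\Big)
\]
satisfies $F(u)\le u$ and $F(v)\ge v$.
After subtracting a multiple of $e$ from $v$, we may assume that $v\le u$.
The sequence $F^k(v)$ is then nondecreasing and bounded above by $u$, so it converges to a fixed point $w$ of $F$.
Since $f+T\le F\le h+T$, we get $w-T(w)\in[f,h]$.

By \eqref{eq:closure}, it remains to check that both properties pass to the closure.
This is clear for (A).
If $f\le h$, and $r,s\in Z(T)$ satisfy $r\ge f$ and $s\le h$, then (L) for $E(T)$ shows that $E(T)$ meets $[f-\eps e,h+\eps e]$ for every $\eps>0$.
By compactness, $Z(T)$ meets $[f,h]$.
\end{proof}

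\subsection{Obstructions}
The actions of our game will come from the minimal systems of one-sided bounds that no point of $R$ satisfies.

\begin{definition}
Let $R\subset\R^n$ be nonempty.
An \emph{upper obstruction} of $R$ is a pair $(J,a)$, with $J\subset S$ and $a\in\R^J$, such that
\begin{itemize}
\item no $r\in R$ satisfies $r_k>a_k$ for all $k\in J$;
\item for each $i\in J$, some $r\in R$ satisfies $r_k>a_k$ for all $k\in J\setminus\{i\}$.
\end{itemize}
A \emph{lower obstruction} $(I,b)$ is defined in the same way, with the inequalities $r_k<b_k$.
The sets $J$ and $I$ are the \emph{supports} of these obstructions.
\end{definition}

Supports are nonempty because $R$ is.
Since the inequalities are strict, a set and its closure have the same obstructions.

\begin{lemma}\label{lem:obs}
Let $R$ be a linking antichain.
\begin{enumerate}
\item If $0<\eps<\dist(g,R)$, then $R$ has an upper obstruction of the form $(J,(g-\eps e)_J)$ or a lower obstruction of the form $(I,(g+\eps e)_I)$.
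\item If $(J,a)$ is an upper obstruction, $(I,b)$ is a lower obstruction and $I\cap J\neq\emptyset$, then $b_k\le a_k$ for some $k\in I\cap J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The box $[g-\eps e,g+\eps e]$ misses $R$.
By (L), either $R$ has no point above $g-\eps e$, or it has no point below $g+\eps e$.
In the first case, take an inclusion-minimal set $J$ such that no $r\in R$ satisfies $r_k>g_k-\eps$ for all $k\in J$.
The second case is symmetric.

(ii) Suppose that $a_k<b_k$ for all $k\in I\cap J$, and fix $i\in I\cap J$.
There are $r,s\in R$ with $r_k>a_k$ on $J\setminus\{i\}$ and $s_k<b_k$ on $I\setminus\{i\}$. Put
\[
f_k=\begin{cases}a_k+\delta&\text{if }k\in J\setminus\{i\},\\-M&\text{otherwise,}\end{cases}
\qquad
h_k=\begin{cases}b_k-\delta&\text{if }k\in I\setminus\{i\},\\M&\text{otherwise.}\end{cases}
\]
For small $\delta>0$ and large $M$, we have $f\le h$, $r\ge f$ and $s\le h$.
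So there is a point $z\in R\cap[f,h]$.
As $z_k>a_k$ on $J\setminus\{i\}$ and $(J,a)$ is an obstruction, we must have $z_i\le a_i$.
In the same way, $z_i\ge b_i$.
This contradicts $a_i<b_i$.
\end{proof}

\subsection{The game associated with a linking antichain}\label{sub:game}
Let $R$ be a closed linking antichain.
In state $i$, give \MIN\ the action space
\[
A_i=\{(S,r)\mid r\in R\}\ \cup\ \{(I,b)\mid (I,b)\text{ is a lower obstruction of $R$ and } i\in I\}.
\]
After \MIN\ has announced $(I,b)\in A_i$, Player \MAX\ selects the next state $k\in I$ and receives $-b_k$.
The operator of this deterministic game is
\begin{equation}\label{eq:TR}
T^R_i(x)=\inf_{(I,b)\in A_i}\ \max_{k\in I}\ (x_k-b_k).
\end{equation}
Upper obstructions do not appear in this formula.
The next lemma shows that \MAX\ can enforce them nonetheless.

\begin{lemma}\label{lem:TR}
The map $T^R$ is a Shapley operator, and the following assertions hold for all $x\in\R^n$:
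\begin{enumerate}
\item $T^R(r)=0$ for every $r\in R$;
\item $T^R_i(x)\le\max_{k\in I}(x_k-b_k)$ for every lower obstruction $(I,b)$ and every $i\in I$;
\item $T^R_i(x)\ge\min_{k\in J}(x_k-a_k)$ for every upper obstruction $(J,a)$ and every $i\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $r\in R$.
Every action $(I,b)\in A_i$ has an index $k\in I$ with $b_k\le r_k$.
This follows from (A) for actions of the first kind, and from the definition of a lower obstruction for the others.
Since $(S,r)$ is itself an action, we obtain
\[
\min_{k\in S}(x_k-r_k)\le T^R_i(x)\le\max_{k\in S}(x_k-r_k).
\]
Thus $T^R$ takes finite values, so it is a Shapley operator, and (i) holds.
Assertion (ii) is immediate from \eqref{eq:TR}.

For (iii), let $i\in J$ and $(I,b)\in A_i$.
There is an index $k\in I\cap J$ with $b_k\le a_k$.
For an action of the first kind, this is the definition of an upper obstruction.
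For an action of the second kind, it is Lemma~\ref{lem:obs}(ii), which applies because $i\in I\cap J$.
Therefore
\[
\max_{\ell\in I}(x_\ell-b_\ell)\ge x_k-a_k\ge\min_{\ell\in J}(x_\ell-a_\ell),
\]
and we conclude by taking the infimum over $A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) follows from Proposition~\ref{prop:nec} and \eqref{eq:closure}.
Assume (ii).
By Lemma~\ref{lem:TR}(i), every $r\in R$ equals $r-T^R(r)$, so $R\subset E(T^R)$.

Conversely, suppose that $g=u-T^R(u)$ is not in $R$.
Since $R$ is closed, Lemma~\ref{lem:obs}(i) gives an upper obstruction $(J,a)$ with $a\ll g_J$, or a lower obstruction $(I,b)$ with $g_I\ll b$.
In the first case, choose $i\in J$ minimizing $u_i-a_i$.
Lemma~\ref{lem:TR}(iii) gives $T^R_i(u)\ge u_i-a_i$, that is, $g_i\le a_i$, a contradiction.
In the second case, choose $i\in I$ maximizing $u_i-b_i$.
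Lemma~\ref{lem:TR}(ii) gives $g_i\ge b_i$, again a contradiction.
Hence $E(T^R)=R$, and $Z(T^R)=R$ by \eqref{eq:closure}.

We turn to finite games.
For such a game, $\R^n$ is covered by finitely many closed polyhedra on which $\mathrm{Id}-T$ is affine.
So the linking antichain $E(T)$ is a finite union of closed polyhedra.

Conversely, let $R$ be a linking antichain of this form.
The graph of $T^R_i$ is defined by a formula built from finitely many affine inequalities, Boolean operations and quantifiers over the reals.
By Fourier--Motzkin elimination, it is a finite union of relatively open polyhedra.
Thus $T^R_i$ is continuous and piecewise affine, with finitely many pieces.
By a theorem of Ovchinnikov~\cite{Ovc02}, every such function on $\R^n$ is a finite minimum of finite maxima of affine functions, each of which agrees with it on a nonempty open set.
As $T^R$ is a Shapley operator, the gradients of these affine functions are nonnegative and their entries sum to one.
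After repeating terms so that all the maxima have the same length, we get a representation \eqref{eq:game} with finite action spaces.
\end{proof}

\subsection{Prescribing the hypergraphs}
Fix a Shapley operator $T^0$ over $\R^n$.
We say that a linking antichain is \emph{compatible} with $T^0$ if the supports of its upper obstructions are dominions of \MAX\ for $T^0$, and the supports of its lower obstructions are dominions of \MIN.
This depends on $T^0$ only through its hypergraphs.

\begin{theorem}\label{thm:hyper}
Let $T^0$ be a Shapley operator over $\R^n$.
\begin{enumerate}
\item If a Shapley operator $T$ has the same hypergraphs as $T^0$, then $Z(T)$ is compatible with $T^0$.
\item Let $R$ be a closed linking antichain compatible with $T^0$, and let $W\subset\R^n$ be bounded.
There is a Shapley operator $T$ such that $T-T^0$ is bounded and
\[
E(T)\cap W=Z(T)\cap W=R\cap W.
\]
\end{enumerate}
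Hence, for bounded $W$, the sets $Z(T)\cap W$ obtained from operators with the hypergraphs of $T^0$ are exactly the traces on $W$ of the compatible closed linking antichains.
\end{theorem}
\begin{proof}
(i) Let $(J,a)$ be an upper obstruction of $Z(T)$, hence of $E(T)$, and let $i\in J$.
Choose $u$ such that $u_k-T_k(u)>a_k$ for all $k\in J\setminus\{i\}$.
By monotonicity, these inequalities persist when $u$ is replaced by $u+\alpha e_{S\setminus J}$ with $\alpha\le0$.
The corresponding inequality at $i$ must therefore fail. This gives
\[
u_i-a_i\le T_i(u+\alpha e_{S\setminus J})\le T_i(\alpha e_{S\setminus J})+\|u\|\qquad\text{for all }\alpha\le 0.
\]
So $J$ is a dominion of \MAX. Lower obstructions are treated symmetrically.

(ii) Choose $\rho$ with $W\subset[-\rho,\rho]^n$.
Choose $C\ge0$ such that $T^0_i(\alpha e_{S\setminus J})\ge-C$ for all dominions $J$ of \MAX, $i\in J$ and $\alpha\le0$, and such that $T^0_i(\alpha e_{S\setminus I})\le C$ for all dominions $I$ of \MIN, $i\in I$ and $\alpha\ge0$.
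Let $L$ be at least $\rho+1+C$ and at least $\sup_{x\in W}\|T^0(x)\|$. Define
\[
T=(T^0-Le)\vee\big(T^R\wedge(T^0+Le)\big).
\]
This is a Shapley operator within distance $L$ of $T^0$.
If $r\in R\cap W$, then $T^R(r)=0$ and $\|T^0(r)\|\le L$.
Hence $T(r)=0$ and $r\in E(T)$.

Now let $g\in W\setminus R$, and take $0<\eps<\min\{1,\dist(g,R)\}$.
Suppose first that Lemma~\ref{lem:obs}(i) provides an upper obstruction $(J,(g-\eps e)_J)$.
By compatibility, $J$ is a dominion of \MAX\ for $T^0$.
Put $x=g-\eps e+\alpha e_{S\setminus J}$ with $\alpha\le 0$.
For $i\in J$, we have $T^R_i(x)\ge0$ by Lemma~\ref{lem:TR}(iii), and
\[
T^0_i(x)\ge-(\rho+1)+T^0_i(\alpha e_{S\setminus J})\ge-L.
\]
It follows that $T_i(x)\ge0$.
Given any $u\in\R^n$, take $\alpha$ so negative that $x-u$ attains its maximum at some $i\in J$.
By Lemma~\ref{lem:comp},
\[
u_i-T_i(u)\le x_i-T_i(x)\le g_i-\eps.
\]
Thus $\dist(g,E(T))\ge\eps$, and $g\notin Z(T)$.

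For a lower obstruction $(I,(g+\eps e)_I)$, put $x=g+\eps e+\alpha e_{S\setminus I}$ with $\alpha\ge0$.
The bound $T\le(T^0-Le)\vee T^R$ gives $T_i(x)\le0$ for $i\in I$.
The same comparison shows that every $u$ satisfies $u_i-T_i(u)\ge g_i+\eps$ for some $i\in I$, so again $g\notin Z(T)$.
\end{proof}

\section{Comparison with earlier results and examples}\label{sec:examples}

\subsection{Beyond the all-or-nothing criterion}
Theorem~\ref{thm:AGH} tells whether $E(T)$ meets every line parallel to $e$.
Theorem~\ref{thm:main} describes the closed sets that can occur in either case.
For instance, let $\varphi:2^S\to\R$ be submodular with $\varphi(\emptyset)=0$.
Its base polytope
\[
\Big\{g\in\R^n\ \Big|\ \sum_{k\in J}g_k\le\varphi(J)\text{ for all }J\subset S,\text{ with equality for }J=S\Big\}
\]
satisfies (A), and it satisfies (L) by~\cite{FT88}.
So it is the solvability set of a finite game with $n$ states.
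For three states, the list of all closed solvability sets is explicit.

\begin{proposition}\label{prop:three}
The closed linking antichains of $\R^3$ are the nonempty sets $\{g\in\Pi\mid\ell(g)=0\}$, where $\Pi$ is a product of closed, possibly unbounded, intervals, and $\ell:\R^3\to\R$ is monotone with $\ell(x+\alpha e)=\ell(x)+\alpha$.
\end{proposition}
\begin{proof}
The zero set of $\ell$ is the solvability set of $x\mapsto\ell(x)e$.
Intersecting with $\Pi$ preserves (L), because in (L) one may replace $f$ by $f\vee(r\wedge s)$ and $h$ by $h\wedge(r\vee s)$.

Conversely, let $R$ be a closed linking antichain, and let $\Pi$ be the smallest product of closed intervals containing it. Put
\[
\ell^+(x)=\inf_{r\in R}\max_k(x_k-r_k),\qquad \ell^-(x)=\sup_{r\in R}\min_k(x_k-r_k),\qquad \ell=\tfrac12(\ell^++\ell^-).
\]
By (A), we have $\ell^-\le\ell^+$, so both functions are finite and vanish on $R$.
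Let $g\in\Pi$ satisfy $\ell(g)=0$, and put $\delta=\ell^+(g)=-\ell^-(g)\ge0$.

If $\delta>0$, then no $r\in R$ satisfies $g-\delta e\ll r$, and none satisfies $r\ll g+\delta e$.
Passing to minimal supports, we get an upper obstruction $(J,(g-\delta e)_J)$ and a lower obstruction $(I,(g+\delta e)_I)$.
Their supports are disjoint by Lemma~\ref{lem:obs}(ii), so one of them is a singleton.
This contradicts $g\in\Pi$.
Hence $\delta=0$.
Then (L) shows that $R$ meets $[g-\eps e,g+\eps e]$ for all $\eps>0$, so $g\in R$.
\end{proof}

The linking property constrains the solvable perturbations even if the ergodic constant is ignored.
For $i\ne j$, let $w_{ij}$ be the supremum of $g_i-g_j$ over $E(T)+\R e$.
Given $r,s\in E(T)$, property (L) provides $z\in E(T)$ with $z_i\ge r_i$ and $z_j\le s_j$. Therefore
\[
w_{ij}=\sup_{r\in E(T)}r_i-\inf_{s\in E(T)}s_j,
\qquad\text{and so}\qquad
w_{12}+w_{23}+w_{31}=w_{21}+w_{32}+w_{13}.
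\]
For the convex set $\{g\in\R^3\mid g_1-g_2\le1,\ g_2-g_3\le1,\ g_3-g_1\le1\}$, the two sums are $3$ and $6$.
No three-state game has this set as the closure of its set of solvable perturbations.

\subsection{The hypergraphs impose more at infinity}
Theorem~\ref{thm:hyper}(ii) is false for $W=\R^n$, even when $T^0$ satisfies the condition of~\cite{AGH15b}.

\begin{proposition}\label{prop:cycle}
Let $T^0(x)=(x_2,x_3,x_1)$ and $R=\{g\in\R^3\mid\max_kg_k+\min_kg_k=0\}$.
Then $R$ is a closed linking antichain compatible with $T^0$, but no Shapley operator $T$ with the hypergraphs of $T^0$ satisfies $Z(T)=R$.
\end{proposition}
\begin{proof}
The set $R$ is a closed linking antichain by Proposition~\ref{prop:three}.
Let $V$ be the set of the six nonconstant vectors of $\{-1,1\}^3$.
Since $tv\in R$ for all $t>0$ and $v\in V$, every obstruction has support $S$.
So $R$ is compatible with $T^0$.

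Suppose that such an operator $T$ exists.
Its only dominion is $S$, so Theorem~\ref{thm:AGH} and (A) give $E(T)=R$.
Take indices modulo $3$.
Neither hypergraph has a hyperarc from $\{i+2\}$ to $i$, so there is a constant $C$ with $|T_i(\alpha e_{\{i+2\}})|\le C$ for all $i$ and all $\alpha\in\R$.
By monotonicity and additive homogeneity,
\begin{equation}\label{eq:cycle}
(x_i\wedge x_{i+1})-C\le T_i(x)\le(x_i\vee x_{i+1})+C.
\end{equation}
Consequently, $u_i-T_i(u)>C+1$ implies $u_i\ge u_{i+1}+1$, and $u_i-T_i(u)<-C-1$ implies $u_i\le u_{i+1}-1$.

We claim that, under \eqref{eq:cycle}, every $v\in V$ has a successor $v'\in V$ with the following property:
\[
t>t'>C+1,\quad u-T(u)=tv,\quad u'-T(u')=t'v'\quad\Longrightarrow\quad\Hnorm{u}\ge\Hnorm{u'}+1.
\]
The bounds \eqref{eq:cycle} are preserved by cyclic relabeling and by replacing $T$ with $x\mapsto-T(-x)$.
So it suffices to treat $v=(1,-1,1)$, for which we take $v'=(1,-1,-1)$.
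The implications following \eqref{eq:cycle} give $u_3\ge u_1+1$ and $u'_2\le u'_3\le u'_1$.
The only index with $t'v'_i\ge tv_i$ is $i=2$.
By Lemma~\ref{lem:comp}, the maximum of $u'-u$ is attained there, so $u_1-u_2\ge u'_1-u'_2=\Hnorm{u'}$.
Thus $\Hnorm{u}\ge u_3-u_2\ge\Hnorm{u'}+1$, as claimed.

Take a sequence $v^0,v^1,\dots$ in $V$, each term being the successor of the previous one, and a strictly decreasing sequence $t_m>C+1$.
Since $E(T)=R$, there are vectors $u^m$ with $u^m-T(u^m)=t_mv^m$.
The claim gives $\Hnorm{u^0}\ge m$ for every $m$, which is absurd.
\end{proof}

\subsection{Nonclosed solvability sets}
Conditions (A) and (L) are not sufficient for nonclosed sets. Consider
\[
R=\{(x,y,0)\mid x\vee y=0\}\setminus\{0\}.
\]
This set is disconnected, so it is not the range of a continuous map $\mathrm{Id}-T$.
It clearly satisfies (A).
To check (L), let $f\le h$, $r\ge f$ and $s\le h$ with $r,s\in R$, and assume by symmetry that $s_1=0$.
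Then $f_3\le0\le h_3$ and $h_1\ge0$, while $f_1,f_2$ are nonpositive and not both zero.
The set $R\cap[f,h]$ contains $(0,f_2,0)$ if $f_2<0$, and $(f_1,0,0)$ if $f_2=0$.

On the other hand, genuine solvability sets can be very irregular.
The set $E(T)+\R e$ is a countable union of compact sets, so it meets every line in an $F_\sigma$ set, that is, a countable union of closed sets.
Every nonempty set of this kind occurs.

\begin{proposition}\label{prop:boundary}
For every nonempty $F_\sigma$ set $X\subset\R$, there is a Shapley operator $T$ over $\R^3$ such that:
\begin{enumerate}
\item $T$ is within distance $1$ of the linear map $x\mapsto(\frac{x_1+x_2}2,\frac{x_1+x_2}2,x_3)$;
\item $Z(T)=\{g\mid -2\le g_1+g_2\le0,\ g_3=0\}$;
\item for $g=(t,-t,0)$, the mean payoff is zero, and \eqref{eq:ergodic} is solvable if, and only if, $t\in X$.
\end{enumerate}
If $X$ is bounded, the game has compact action spaces and continuous payments and transitions.
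\end{proposition}
\begin{proof}
Write $X=\bigcup_{k\ge1}X_k$ with $X_k$ closed, and let $K$ be the closure of $\bigcup_k\{1/k\}\times X_k$.
Then $t\in X$ exactly when $(p,t)\in K$ for some $p>0$.
Put $m=(x_1+x_2)/2$ and $q_p=1+(1-p)m+px_3$.
Define $T_3(x)=x_3$ and
\[
T_1(x)=T_2(x)=\Big(\min_{0\le p\le1}\max\{p+m,\ q_p\}\Big)\wedge\Big(\min_{(p,t)\in K}\max\{x_1-t,\ x_2+t,\ q_p\}\Big).
\]
The second minimum is attained, since $K$ is closed and the maximum tends to $+\infty$ with $|t|$.
This operator has the form \eqref{eq:game} with continuous data, and $K$ is compact if $X$ is bounded.

With $y=(x_1-x_2)/2$ and $d=m-x_3$, we have $q_p=m+1-pd$.
Hence $T_1(x)=m+\theta(y,d)$, where
\[
\theta(y,d)=\frac1{1+(d\vee0)}\ \wedge\ \min_{(p,t)\in K}\max\{|y-t|,\ 1-pd\}\ \in[0,1].
\]
This proves (i), and shows that $x-T(x)=(y-\theta,-y-\theta,0)$.

For fixed $y$, the continuous function $d\mapsto\theta(y,d)$ equals $1$ at $d=0$ and tends to $0$ as $d\to+\infty$.
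It therefore takes every value in $(0,1]$.
It takes the value $0$ exactly when $(p,y)\in K$ for some $p>0$. So
\[
E(T)=\{g\mid-2\le g_1+g_2<0,\ g_3=0\}\ \cup\ \{(t,-t,0)\mid t\in X\}.
\]
Taking the closure gives (ii).
When $g_3=0$, the third coordinate of \eqref{eq:ergodic} forces $\lambda=0$, and (iii) follows.
\end{proof}

For example, there is a three-state game with compact action spaces whose ergodic equation at $g=(t,-t,0)$, for $0\le t\le1$, is solvable exactly when $t$ is rational.

Lins~\cite[Ths.~3.1 and 3.6]{Lin21a} decides solvability by strict inequalities between Collatz--Wielandt numbers, and notes that either outcome is possible in the case of equality.
The perturbations $(t,-t,0)$ above all fall in that case: their mean payoff is zero, and their set of solutions is empty or unbounded in Hilbert's seminorm.
By (i) and (ii), the hypergraphs, the recession operator $\lim_{\alpha\to+\infty}T(\alpha x)/\alpha$ and the set $Z(T)$ do not depend on $X$.
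So these data, even taken together, cannot decide solvability at any point of this line.

\end{document}
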